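# Measuring the fit of econometric models under curvature restrictions: exact minimax rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper determines how accurately the lack of fit of a parametric model can be measured when the structural information is that the profit function is convex. The problem reduces to estimating the integral of the squared regression curve. We assume $N$ independent observations with regressors uniform on a cube of fixed dimension $d$, a bounded Lipschitz convex profit function, and errors of unknown law with exponential tails. The integral is taken over an interior subcube. The minimax error is of exact order

$$N^{-1/2}+N^{-\frac{7d+24}{(d+4)(d+6)}}\qquad\text{or}\qquad N^{-1/2}+N^{-\frac{3d+4}{(d+2)^2}},$$

according as profit or its gradient, net supply, is observed. Root-$N$ estimation is therefore possible precisely for $d\le7$ and $d\le3$, respectively. In higher dimensions the rate is polynomially slower than for profit functions with a Lipschitz gradient, and polynomially faster than that of any quadratic statistic with a fixed kernel. The optimal estimator selects anisotropic cells by a linear program.

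## 1. Introduction

Nonparametric information on a regression curve usually comes in one of two forms. The statistician postulates a number of bounded derivatives, whereas economic theory supplies restrictions on slope and curvature. For estimating the curve itself the two can be exchanged. Lipschitz convex functions have the same order of metric entropy as functions with bounded second derivatives (Bronshtein, 1976). The minimax squared error is $N^{-4/(d+4)}$ in both cases (see Han and Wellner, 2016; Kur et al., 2024).

Ermoliev, Keyzer and Norkin (2002) fit a parametric form, typically a supply system, by minimizing its integral square deviation from a kernel regression. They use the minimal risk as a measure of fit. They also name testing, along the lines of Härdle and Mammen (1993), as the first priority for further work. This raises a prior question: how accurately can that risk be known, if the true profit function is convex but need not be smooth?

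Under smoothness the answer is classical. For Hölder smoothness $\sigma$, the integral of a squared function is estimable at the rate $N^{-1/2}+N^{-4\sigma/(d+4\sigma)}$. See Bickel and Ritov (1988), Birgé and Massart (1995) and Laurent (1996) for densities, and Robins et al. (2009) for regression. Doksum and Samarov (1995) use such integrals to measure explanatory power, and Comminges and Dalalyan (2013) study the associated tests. Cai and Low (2005) show that quadratic estimators can be suboptimal on sparse Besov classes.

Less is known under shape restrictions. Mukherjee and Sen (2019) obtain root-$N$ results for functionals of a univariate monotone density, and Sen and Meyer (2017) construct specification tests. We know of no minimax rate for the quadratic functional in multivariate convex regression, or for gradients of convex functions.

### Overview

The paper finds both rates, with no logarithmic gap, for a uniform design, an interior region of integration and an unknown error law. It turns out that convexity cannot be exchanged for two derivatives in this problem. Kinks that are large enough to be located from the data are harmless. Kinks just below the threshold of detection can conceal part of the risk, and they determine the exponent.

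Section 2 states the model and the results. Section 3 selects a system of cells from one half of the data. Section 4 estimates the risk from the other half. Section 5 proves the lower bounds, and Section 6 concludes. Two auxiliary lemmas are proved in the Appendix.

## 2. Introducing the approach

*The model*

Let $X=[0,1]^d$ be the domain of normalized prices and let $X_0=[1/4,3/4]^d$. We observe independent copies $(x^i,y^i)$, $i=1,\dots,N$, of

$$y=m(x)+\varepsilon,\qquad E[\varepsilon\mid x]=0 .$$

**Assumption M (model).**

(a) The regressor $x$ is uniform on $X$.

(b) There is a convex function $f$ on $X$, with $|f|\le1$ and Lipschitz constant at most one, such that $m=f$ (case $r=0$, profit) or $m=\nabla f$ almost everywhere (case $r=1$, net supply).

(c) $E[\exp(|y|/L)\mid x]\le2$, for a fixed $L\ge2d$. The law of $\varepsilon$ is otherwise unknown and may depend on $x$. ◊

Let $\mathcal P_r$ be the set of these laws, and let $d_y\in\{1,d\}$ be the dimension of $y$. For a bounded matrix function $h$ and a nonempty compact parameter set $B$, the lack of fit of the form $h(x)'\beta$ is

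$$F^*=\min_{\beta\in B}\int_{X_0}|m(x)-h(x)'\beta|^2dx .$$

Its only difficult part is

$$Q=\int_{X_0}|m(x)|^2dx .$$

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $d$ and $L$, and $N$ is taken sufficiently large. For a set, $|\cdot|$ denotes volume. We put

$$\sigma=2-r,\qquad \nu=3-2r,\qquad a=N^{-1/(d+2\sigma)},\qquad \delta=a^2,\qquad J=a^{-d}.$$

*Four ways of estimating $Q$*

The following comparison is informal and serves to explain the exponents.

(i) *Subtracting the error variance* from the second moment of $y$ would give the rate $N^{-1/2}$. Under Assumption M this variance is unknown.

(ii) *Projecting on a fixed space* of dimension $D$ leads to a U-statistic. Its bias is the squared distance from $m$ to the space, and its standard deviation is of order $N^{-1/2}+\sqrt D/N$.

(iii) *Using a cubic mesh* with $k^d$ cells and affine pieces gives a bias $k^{-2\sigma}$ when $\nabla f$ is Lipschitz. A kink of $f$ raises the bias to $k^{-\nu}$.

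(iv) *Adapting the mesh* removes part of this loss. The data can identify about $J$ cells, some of them very thin, on which $f$ is within $\delta$ of an affine function. Subdividing these cells leaves a bias $(J/N)k^{-\nu}$ with dimension $Jk^d$.

Balancing the terms in (iv) gives $k=J^{1/(d+2\nu)}$ and the error

$$N^{-\gamma}=\frac JN\,J^{-\nu/(d+2\nu)},\qquad 
\gamma=\begin{cases}\dfrac{7d+24}{(d+4)(d+6)},&r=0,\\[2mm] \dfrac{3d+4}{(d+2)^2},&r=1.\end{cases}\tag{2.1}$$

*Main results*

**Theorem 2.1 (minimax rate).** *For every $d\ge1$ and $r\in\{0,1\}$,*

$$\inf_{\hat Q}\ \sup_{P\in\mathcal P_r}\big(E_P(\hat Q-Q)^2\big)^{1/2}\asymp N^{-1/2}+N^{-\gamma}.$$

*In particular, the rate is $N^{-1/2}$ if and only if $d\le7$ for $r=0$, or $d\le3$ for $r=1$.* ◊

Call an estimator a *quadratic statistic* if it has the form $\sum_{i<j}T_N\big((x^i,y^i),(x^j,y^j)\big)$ with a nonrandom symmetric kernel $T_N$. This covers series estimators of $Q$. It also covers kernel statistics of the Härdle–Mammen type computed with the known design density and a nonrandom window.

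**Theorem 2.2 (quadratic statistics).** *If the infimum in Theorem 2.1 is restricted to quadratic statistics, its order is $N^{-1/2}+N^{-2\nu/(d+2\nu)}$.* ◊

The nonparametric exponents compare as follows.

| | Quadratic statistics | Convexity | Lipschitz $\nabla f$ |
|---|---|---|---|
| Profit | $\frac6{d+6}$ | $\frac{7d+24}{(d+4)(d+6)}$ | $\frac8{d+8}$ |
| Net supply | $\frac2{d+2}$ | $\frac{3d+4}{(d+2)^2}$ | $\frac4{d+4}$ |
| Largest root-$N$ dimension (profit, supply) | 6, 2 | 7, 3 | 8, 4 |

**Corollary 2.1 (lack of fit and residual variance).** *The minimax root mean square errors for $F^*$ and for $E[|\varepsilon|^2\,1_{X_0}(x)]$ over $\mathcal P_r$ are $O(N^{-1/2})$ if $\gamma>1/2$. They are of exact order $N^{-\gamma}$ if $\gamma<1/2$. The constants may depend on $h$ and $B$.*

**Proof.** Put $b=\int_{X_0}hm\,dx$ and $H=\int_{X_0}hh'dx$. Then

$$F^*=Q+\min_{\beta\in B}(\beta'H\beta-2\beta'b).$$

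The last term is a known Lipschitz function of $b$, and $b$ is estimated at the rate $N^{-1/2}$ by a sample mean. Similarly, $E[|\varepsilon|^21_{X_0}]=E[|y|^21_{X_0}]-Q$. Each minimax error thus differs from that of $Q$ by $O(N^{-1/2})$. □

## 3. Selection of cells by a linear program

In Sections 3 and 4 we use two independent samples of size $N$, which does not affect the rates. This section uses the first sample.

*A linear measure of curvature*

A *cell* is a pair $E=(x,A)$ with $A$ an invertible matrix. We identify it with the parallelepiped $x+A[-1,1]^d$, and write $cE=x+cA[-1,1]^d$. Let $U$ be uniform on $[-1,1]^d$. For $2E\subset X$ define

$$\theta_E=E_U\,[f(x+2AU)-f(x+AU)] .$$

This functional is linear in $f$ and vanishes on affine functions. By convexity, it also controls nonlinear features of $f$.

Divide $E$ into $k^d$ congruent parallelepipeds. Let $\mathcal S_{E,k}$ be the space of $R^{d_y}$-valued functions that are affine on each of them.

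**Lemma 3.1 (approximation on a cell).** *For every integer $k\ge1$,*

$$\min_{s\in\mathcal S_{E,k}}\int_E|m-s|^2dx\lesssim|\det A|\,\|A^{-1}\|^{2r}\,\theta_E^2\,k^{-\nu}.$$

**Proof.** Subtract from $z\mapsto f(x+Az)$ a supporting affine function at $z=0$, and call the result $\phi$. Then $\phi\ge0$ and $\phi(z)\le\phi(2z)/2$. Hence $\theta_E\ge\frac12E\phi(2U)$.

By Jensen's inequality on cubes of side one, $\phi\lesssim\theta_E$ on $[-3/2,3/2]^d$. By convexity, $|\nabla\phi|\lesssim\theta_E$ on $[-5/4,5/4]^d$. The Hessian $D^2\phi$ is a positive semidefinite matrix measure. By the divergence theorem, its total mass on $(-1,1)^d$ is $\lesssim\theta_E$.

On each subcube $c$ of side $2/k$, let $\ell_c$ be the affine function with the same mean and mean gradient as $\phi$. The Poincaré inequality for functions of bounded variation gives

$$\sum_c\int_c|\nabla\phi-\nabla\ell_c|^2\lesssim\theta_E\sum_c\int_c|\nabla\phi-\nabla\ell_c|\lesssim\theta_E^2/k .$$

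The $L^2$ Poincaré inequality then gives $\sum_c\int_c|\phi-\ell_c|^2\lesssim\theta_E^2/k^3$. A change of variables completes the proof. □

*The dictionary*

From now on, cells have their center in $X_1=[1/8,7/8]^d$ and satisfy $\|A\|\le a$. Define

$$\kappa_E=\frac{a^d}{|\det A|},\qquad t_E=a\|A^{-1}\|,\qquad W_E=\delta^{-2}\,t_E^{2r}\,\kappa_E^{-1-1/d}.$$

Note that $1\le t_E\le\kappa_E$. Fix a large constant $C_0$ and a small constant $c_0$, both depending on $d$. For every $j\ge0$ with $2^j\le C_0J$, take a net of mesh $c_0a2^{-j}$ among the pairs $(x,A)$ with $2^j\le\kappa_E<2^{j+1}$. The net can be chosen with

$$\lesssim J\,2^{j(d+d^2)}\ \text{ elements.}\tag{3.1}$$

The dictionary $\mathcal E$ is the union of these nets. At level $j$ we have $\|A^{-1}\|<2^{j+1}/a$. Hence, for $c_0$ small, every cell $E$ with $\kappa_E\le C_0J$ has a neighbor $E'\in\mathcal E$ such that

$$\tfrac12E\subset E',\qquad 2E'\subset3E.\tag{3.2}$$

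A *cover* is a vector $\lambda\in[0,1]^{\mathcal E}$ with $\sum_E\lambda_E1_E\ge1$ on $X_0$. Its cost is

$$\mathcal C(\lambda)=\sum_E\lambda_E\,(\kappa_E+W_E\theta_E^2).$$

**Lemma 3.2 (existence of a cheap cover).** *For every $f$ in Assumption M there is a cover $\lambda^*$ with $\mathcal C(\lambda^*)\lesssim J$.*

**Proof.** We use the symmetric convex bodies $S_x$ of Lemma A.1. For $x\in X_1$, John's theorem gives a matrix $A$ with

$$3A[-1,1]^d\subset S_x\subset3d\,A[-1,1]^d .$$

By Lemma A.1(a), $\|A\|\le a$, and the cell $(x,A)$ has $\kappa\lesssim a^d/\delta^d=J$. So, for $C_0$ large, (3.2) provides a cell $E_x\in\mathcal E$ with

$$x+S_x/(6d)\subset E_x,\qquad 2E_x\subset x+S_x .$$

We take the first such cell in a fixed order. Then $\kappa_{E_x}\asymp a^d/|S_x|$. Lemma A.1(a) gives $\theta_{E_x}\le2\delta$, and therefore $W_{E_x}\theta_{E_x}^2\le4\kappa_{E_x}$. Set

$$\lambda^*_E=\min\Big\{1,\ (96d)^d\int_{\{x\in X_1:\,E_x=E\}}\frac{dx}{|S_x|}\Big\}.$$

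Let $z\in X_0$ and $x\in z+S_z/(24d)$. By Lemma A.1(b), $z\in E_x$ and $|S_x|\le4^d|S_z|$. Integrating over these $x$ shows that $\lambda^*$ is a cover. Finally, Lemma A.1(c) gives

$$\mathcal C(\lambda^*)\lesssim a^d\int_X|S_x|^{-2}dx\lesssim a^d\delta^{-d}=J.\qquad\square$$

*Estimating the curvature*

Supply data inside a thin cell are too few to estimate $\theta_E$ with the required accuracy. Since $m$ is a gradient, however, we may integrate it along paths that leave the cell.

**Lemma 3.3 (representation of $\theta_E$).** *For every $E\in\mathcal E$ there is a known function $V_E$ on $X$ such that $\theta_E=\int m'V_E\,dx$ and*

$$\sup|V_E|\lesssim(a/t_E)^r\,\kappa_Ea^{-d},\qquad|\operatorname{supp}V_E|\lesssim t_E^r\,a^d/\kappa_E .$$

**Proof.** For $r=0$ take $V_E=1_{2E}/|2E|-1_E/|E|$.

For $r=1$, write $t=t_E$ and choose a unit vector $e$ with $|Ae|=a/t$. Let $\tau$ be uniform on $[0,t]$ and independent of $U$. In the coordinates of the cell, consider the polygonal path

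$$U\ \to\ U+\tau e\ \to\ 2U+\tau e\ \to\ 2U .$$

Then $\theta_E$ is the expected line integral of $\nabla f$ along the image of this path under $z\mapsto x+Az$. The image lies in $X$. Let $V_E$ be the density of the expected vector line element.

On the first and third legs, parametrized by length in the cell coordinates, the image moves with speed $a/t$. The occupation density in the cell coordinates is $\lesssim1$, because chords of a cube have bounded length.

On the second leg, $sU+\tau e$ with $1\le s\le2$, the image moves with speed $\lesssim a$. For each $s$ the position has density $\lesssim1/t$.

Thus $|V_E|\lesssim(a/t)/|\det A|$. All paths lie in $[-2,2]^d+[0,t]e$, which has volume $\lesssim t$. □

Put $\hat\theta_E=N^{-1}\sum_i(y^i)'V_E(x^i)$. Let $\hat\lambda$ solve the linear program

$$\hat{\mathcal C}(\lambda)=\sum_E\lambda_E(\kappa_E+W_E\hat\theta_E^2)\ \to\ \min\quad\text{over all covers }\lambda.\tag{3.3}$$

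The covering constraints reduce to one inequality for each face of the arrangement generated by the facets of the cells and of $X_0$. For fixed $d$, the program therefore has size polynomial in $N$.

**Lemma 3.4 (cost of the selected cover).** *Uniformly over $\mathcal P_r$, we have $E\,\mathcal C(\hat\lambda)^2\lesssim J^2$.*

**Proof.** By Lemma 3.3, Assumption M(c) and Bernstein's inequality,

$$P(|\hat\theta_E-\theta_E|>z)\le2\exp\{-c\min(z^2/v_E,\ z/b_E)\},$$

where, since $1/N=a^{d+2\sigma}$,

$$v_E=\delta^2\kappa_Et_E^{-r},\qquad b_E=a^{r+2\sigma}\kappa_Et_E^{-r}.$$

Both $W_Ev_E=t_E^r\kappa_E^{-1/d}$ and $W_Eb_E^2=a^{2\sigma}\kappa_E^{1-1/d}$ are at most $\kappa_E^{1-1/d}$. Hence $Z_E=W_E(\hat\theta_E-\theta_E)^2$ satisfies

$$P(Z_E>z^2\kappa_E^{1-1/d})\le2e^{-cz},\qquad z\ge1 .$$

It follows that

$$\big(E(Z_E-\kappa_E)_+^2\big)^{1/2}\lesssim\kappa_E\exp(-c'\kappa_E^{1/(2d)}).$$

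By (3.1) and Minkowski's inequality, $Z=\sum_E(Z_E-\kappa_E)_+$ satisfies $(EZ^2)^{1/2}\lesssim J$.

Since $\lambda_E\le1$, every cover satisfies $\mathcal C\le3\hat{\mathcal C}+2Z$ and $\hat{\mathcal C}\le3\mathcal C+2Z$. Therefore $\mathcal C(\hat\lambda)\le9\,\mathcal C(\lambda^*)+8Z$, and Lemma 3.2 applies. □

## 4. Estimation of the risk on the selected cells

The selected cells overlap and carry fractional weights. We combine them through the partition of unity

$$\pi_E=\frac{\hat\lambda_E1_E}{\sum_{E'}\hat\lambda_{E'}1_{E'}}\ \text{ on }X_0,\qquad\pi_E=0\ \text{ elsewhere}.$$

Note that $\pi_E\le\hat\lambda_E1_E$. Let $k=J^{1/(d+2\nu)}$ and $k_E=\lceil k\kappa_E^{1/d}\rceil$. Let $(s_{El})_l$ be an orthonormal basis of $\mathcal S_{E,k_E}$ in $L^2(\pi_Edx)$, modulo null functions. Define

$$K(x,\tilde x)=\sum_E\sum_l\pi_E(x)\pi_E(\tilde x)\,s_{El}(x)s_{El}(\tilde x)' .$$

Using the second sample, put

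$$\hat Q=\frac1{N(N-1)}\sum_{i\ne j}(y^i)'K(x^i,x^j)\,y^j.\tag{4.1}$$

**Theorem 4.1 (accuracy of the estimator).** *Uniformly over $\mathcal P_r$,*

$$E(\hat Q-Q)^2\lesssim N^{-1}+N^{-2\gamma}.$$

*If $\gamma>1/2$, then*

$$\hat Q-Q=\frac2N\sum_i\big(1_{X_0}(x^i)\,m(x^i)'y^i-Q\big)+R_N,$$

*where the sum runs over the second sample and $ER_N^2=o(1/N)$ uniformly.*

**Proof.** Condition on the first sample, and regard $K$ as an operator on $L^2(X)$. Let $\Pi_E$ be the orthogonal projection on $\mathcal S_{E,k_E}$ in $L^2(\pi_Edx)$. Then $\langle Kv,v\rangle=\sum_E\int|\Pi_Ev|^2\pi_E$. Hence $0\preceq K\preceq1_{X_0}$, where the last symbol denotes the multiplication operator. Consequently,

$$\|K\|_{HS}^2\le\operatorname{tr}K=\sum_{E,l}\int\pi_E^2|s_{El}|^2\le\sum_E\hat\lambda_E\dim\mathcal S_{E,k_E}\lesssim k^d\,\mathcal C(\hat\lambda).$$

The conditional mean of $\hat Q$ is $\langle Km,m\rangle$. By Lemma 3.1 and $\nu\ge1$,

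$$0\le Q-\langle Km,m\rangle=\sum_E\int|m-\Pi_Em|^2\pi_E\lesssim\frac{k^{-\nu}}N\sum_E\hat\lambda_EW_E\theta_E^2\le\frac{k^{-\nu}}N\,\mathcal C(\hat\lambda).$$

Here we used the identity

$$|\det A|\,\|A^{-1}\|^{2r}\kappa_E^{-1/d}=a^{d-2r}\delta^2W_E=W_E/N .$$

In the Hoeffding decomposition of (4.1), the linear part is

$$\frac2N\sum_i\big((Km)(x^i)'y^i-\langle Km,m\rangle\big).$$

Its variance is $\lesssim1/N$, because $E[|y|^2\mid x]\lesssim1$ and $\|Km\|\le1$. The degenerate part has variance $\lesssim\|K\|_{HS}^2/N^2$. By Lemma 3.4, the bias and the degenerate part together have mean square

$$\lesssim\frac{k^{-2\nu}J^2+k^dJ}{N^2}\asymp N^{-2\gamma}.$$

This proves the first claim. For the second, note that $\|1_{X_0}m-Km\|^2\le Q-\langle Km,m\rangle$, which tends to zero in mean. So $Km$ may be replaced by $1_{X_0}m$ in the linear part. □

In the root-$N$ dimensions the estimator is thus asymptotically normal. Theorem 4.1 gives the upper bound of Theorem 2.1.

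For the upper bound of Theorem 2.2, use the single cell $E=X_0$. Then $2E=X$ and $\theta_E\lesssim1$. With a fixed $k$, the same calculation gives the error $N^{-1/2}+k^{-\nu}+k^{d/2}/N$. Now take $k\asymp N^{2/(d+2\nu)}$.

## 5. Lower bounds

We use the following law of $y$, where $\mathbf e_j$ is the $j$-th unit vector:

$$P(y=\pm d_y\mathbf e_j\mid x)=\frac{1\pm m_j(x)}{2d_y},\qquad j=1,\dots,d_y.\tag{5.1}$$

It has mean $m(x)$ and satisfies Assumption M(c).

The two functions $x_1/4$ and $(1+N^{-1/2})x_1/4$ give $N$-sample laws at bounded Kullback–Leibler divergence. Their values of $Q$ differ by order $N^{-1/2}$. Le Cam's two-point argument gives the lower bound $N^{-1/2}$. This suffices for $d=1$ in both theorems, so we now assume $d\ge2$.

*Hidden kinks*

Random signs on disjoint cubes are the standard device for quadratic functionals (Birgé and Massart, 1995; Robins et al., 2009). Here the sign multiplies a thin oscillating ridge, similar to a ridgelet (Candès, 1999). Convexity permits such a ridge only along a kink, so we also hide the position and direction of the kink.

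Fix the following objects.

- A smooth function $0\le\chi\le1$, supported in the open unit ball and equal to one on the ball of radius $1/2$.
- The function $\rho(s)=\sqrt{1+s^2}$.
- A nonzero $\Psi\in C_c^\infty(-1,1)$ such that its $d$-th derivative $\psi=\Psi^{(d)}$ satisfies $|\psi''|\le1/3$. Then $\rho\pm\psi$ is convex.

Let $\omega=(e,b)$ have independent components. The direction $e$ is uniform on a spherical cap of angular radius $\pi/4$. The offset $b$ has a smooth density supported in $[-1/4,1/4]$. For small $u>0$ and $\epsilon\in\{-1,0,1\}$, put

$$\phi_{\omega,\epsilon}(z)=\chi(z)\,u\,(\rho+\epsilon\psi)\Big(\frac{e'z-b}u\Big).$$

This function and its gradient are bounded uniformly in $u$. Its Hessian is a positive semidefinite matrix plus a uniformly bounded one.

Place $\asymp J$ disjoint cubes of side $2a$ in $X_0$, with centers $x_c$, and define

$$f(x)=\frac{|x|^2}{8d}+c_1a^2\sum_c\phi_{\omega_c,\epsilon_c}\Big(\frac{x-x_c}a\Big).\tag{5.2}$$

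For a small constant $c_1$, this function is convex and satisfies Assumption M(b), with $|m_j|\le1/2$. The $\omega_c$ are independent copies of $\omega$. Under the first prior all $\epsilon_c$ are zero. Under the second they are independent symmetric signs.

Consider one cube, with local coordinate $z$. There $m=m_\omega+\epsilon\Delta_\omega$, where

$$\Delta_\omega=c_1a^\sigma\,\nabla_z^r\Big[\chi(z)\,u\,\psi\Big(\frac{e'z-b}u\Big)\Big],\qquad\int|\Delta_\omega|^2dz\asymp a^{2\sigma}u^\nu.\tag{5.3}$$

Let $\bar m=E_\omega m_\omega$. Since $b$ has a smooth density, each $z$-derivative of $\bar m$ is bounded uniformly in $a$ and $u$.

Let $P_*$ be the law of one observation with $x$ uniform on the cube and with mean $\bar m$ in (5.1). The likelihood ratio of the mean $\bar m+v$ is $1+\mathcal L v$, where

$$(\mathcal Lv)(x,\pm d_y\mathbf e_j)=\frac{\pm v_j(x)}{1\pm\bar m_j(x)} .$$

The function $\mathcal Lv$ has mean zero under $P_*$, and

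$$\langle\mathcal Lv,\mathcal L\tilde v\rangle_*=\frac1{2^dd_y}\sum_j\int\frac{v_j\tilde v_j}{1-\bar m_j^2}\,dz.\tag{5.4}$$

Write $\xi_\omega=\mathcal L(m_\omega-\bar m)$ and $\eta_\omega=\mathcal L\Delta_\omega$. Both are $O(a^\sigma)$, and $E_\omega\xi_\omega=0$ pointwise. For an independent copy $\tilde\omega=(\tilde e,\tilde b)$, put

$$I_0=\langle\xi_\omega,\xi_{\tilde\omega}\rangle_*,\quad I_1=\langle\eta_\omega,\xi_{\tilde\omega}\rangle_*,\quad I_2=\langle\xi_\omega,\eta_{\tilde\omega}\rangle_*,\quad I_3=\langle\eta_\omega,\eta_{\tilde\omega}\rangle_* .$$

**Lemma 5.1 (near orthogonality).**

$$EI_3^2\lesssim a^{4\sigma}u^{2\nu+d},\qquad EI_1^2I_2^2\lesssim a^{8\sigma}u^{2\nu+d}.$$

**Proof.** Put $\alpha=|e-\tilde e|$ and $\Gamma=\min(1,u/\alpha)^d$. Given $e$, we have $P(\alpha\le s)\lesssim s^{d-1}$. Hence

$$E_{\tilde\omega}\Gamma\lesssim u^{d-1},\qquad E\big[\Gamma^2(u+\alpha)\big]\lesssim u^d .$$

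By (5.3), the components of $\Delta_\omega$ are finite sums of terms $\psi^{(i)}((e'z-b)/u)$, with $i\le1$, times smooth compactly supported factors of size $O(a^\sigma u^{1-r})$. The perturbation $\nabla_z^r\phi_{\tilde\omega,0}$ is a finite sum of bounded functions of $\tilde e'z$ times smooth factors. The weights in (5.4) are smooth. Lemma A.2 therefore gives

$$|I_3|\lesssim a^{2\sigma}u^\nu\,\Gamma,\qquad|I_1|\lesssim a^{2\sigma}u^{2-r}(\Gamma+u^{d-1}).$$

The last term accounts for the subtraction of $\bar m$, which is an average over an independent copy of $\tilde\omega$.

Moreover, $I_3=0$ unless $|b-\tilde b|\le2u+\alpha$, because otherwise the two supports are disjoint. Given $e$ and $\tilde e$, this event has probability $\lesssim u+\alpha$. The first claim follows. For the second,

$$EI_1^2I_2^2\le EI_1^4\lesssim a^{8\sigma}u^{8-4r+d-1}\le a^{8\sigma}u^{2\nu+d}.\qquad\square$$

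**Lemma 5.2 (closeness of the mixtures).** *The Kullback–Leibler divergence of the $N$-sample mixture under the second prior from that under the first is $\lesssim Ju^{2\nu+d}$.*

**Proof.** Condition on the cube, if any, to which each $x^i$ belongs. This information has the same law under both priors, and given it the mixtures factorize over the cubes.

For a cube with $n$ observations, the two densities relative to $P_*^n$ are

$$L_0=E_\omega\prod_{i=1}^n(1+\xi_\omega),\qquad L_1=E_{\omega,\epsilon}\prod_{i=1}^n(1+\xi_\omega+\epsilon\eta_\omega),$$

where the $i$-th factor is evaluated at the $i$-th observation. Jensen's inequality and $E_\omega\xi_\omega=0$ give $L_0\ge\exp(-Cna^{2\sigma})$. The divergence in this cube is at most the $\chi^2$ divergence, and hence at most $e^{Cna^{2\sigma}}E_*(L_1-L_0)^2$.

Let $\epsilon,\tilde\epsilon$ be independent symmetric signs. Then $E_*(L_1-L_0)^2$ is the expectation of

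$$(1+I_0+\epsilon I_1+\tilde\epsilon I_2+\epsilon\tilde\epsilon I_3)^n-(1+I_0+\epsilon I_1)^n-(1+I_0+\tilde\epsilon I_2)^n+(1+I_0)^n .$$

Expand and average over the signs. Every surviving monomial is divisible by $I_3^2$, by $I_1I_2I_3$ or by $I_1^2I_2^2$. All four inner products are $O(a^{2\sigma})$, and $2n^3|I_1I_2I_3|\le n^2I_3^2+n^4I_1^2I_2^2$. The averaged expression is therefore

$$\lesssim(n^2I_3^2+n^4I_1^2I_2^2)\,e^{Cna^{2\sigma}} .$$

By Lemma 5.1, the divergence in the cube is $\lesssim u^{2\nu+d}e^{C'na^{2\sigma}}$.

The count $n$ is binomial with mean $N(2a)^d=2^da^{-2\sigma}$, so $Ee^{C'na^{2\sigma}}\lesssim1$. Summing over the cubes completes the proof. □

**Theorem 5.1 (lower bound for all estimators).** *If $\gamma<1/2$, there is $c>0$ such that, for all large $N$, every estimator satisfies*

$$\sup_{P\in\mathcal P_r}P\big(|\hat Q-Q|\ge cN^{-\gamma}\big)\ge1/3 .$$

**Proof.** Take $u=c_2J^{-1/(d+2\nu)}$ with $c_2$ small. By Lemma 5.2 and Pinsker's inequality, the two mixtures are within total variation distance $1/4$.

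The terms of $Q$ that are linear in the signs have mean zero. By (5.3) and (2.1), the prior means of $Q$ differ by

$$\Delta Q\asymp Ja^d\,a^{2\sigma}u^\nu\asymp N^{-\gamma}.$$

Under either prior, $Q$ is a constant plus $\asymp J$ independent terms of size $O(a^{d+\sigma})$. Its variance is $\lesssim Ja^{2d+2\sigma}=1/N=o((\Delta Q)^2)$. Thus $Q$ lies within $\Delta Q/4$ of its prior mean with probability tending to one.

Compare $\hat Q$ with the midpoint of the two prior means. This test has error probabilities that sum to at least $3/4$. So, under one of the priors, $|\hat Q-Q|\ge\Delta Q/4$ with probability at least $3/8-o(1)$. □

This completes the proof of Theorem 2.1. It also shows that, for $\gamma<1/2$, confidence intervals for $Q$ of fixed length and uniform coverage $0.9$ must have length of order at least $N^{-\gamma}$. Theorem 4.1 and Chebyshev's inequality provide intervals of that order.

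*Quadratic statistics*

**Proof of the lower bound in Theorem 2.2.** Use (5.2) with the single cube $X_0$, that is, with $a$ replaced by $1/4$. Lemma 5.1 did not use the value of $a$. Extend $P_*$ to $X$ with the prior mean of $m$ as regression curve, and extend $\xi_\omega$ and $\eta_\omega$ by zero. The law $P_*$ belongs to $\mathcal P_r$, since an average of functions (5.2) satisfies Assumption M(b).

Let a quadratic statistic $\tilde Q$ have root mean square error at most $\varrho$ on $\mathcal P_r$. Let $T^\circ$ be the degenerate part of its kernel under $P_*$. The Hoeffding decomposition gives

$$\binom N2\|T^\circ\|_*^2\le\operatorname{Var}_*\tilde Q\le\varrho^2 .$$

The expectation of $\tilde Q$ is a quadratic function of the likelihood ratio $1+\xi_\omega+\epsilon\eta_\omega$. Hence its averages under the two priors differ by

$$\binom N2\big\langle T^\circ,\,E_\omega\,\eta_\omega\otimes\eta_\omega\big\rangle_* .$$

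We have $\|E_\omega\,\eta_\omega\otimes\eta_\omega\|_*^2\lesssim EI_3^2\lesssim u^{2\nu+d}$. So this difference is $\lesssim N\varrho\,u^{\nu+d/2}$ in absolute value.

The prior means of $Q$ differ by order $u^\nu$, and the bias of $\tilde Q$ is at most $\varrho$. Therefore

$$u^\nu\lesssim\varrho\,(1+Nu^{\nu+d/2}).$$

Taking $u=N^{-2/(d+2\nu)}$ gives $\varrho\gtrsim N^{-2\nu/(d+2\nu)}$. □

## 6. Conclusion

Under Assumption M we have determined the exact order of accuracy with which the fit of a parametric model can be measured on an interior region. With profit data, root-$N$ accuracy is available for up to seven normalized prices, and with supply data for up to three. In each case this is one dimension more than quadratic statistics allow, and one fewer than a Lipschitz gradient would give. The gain comes from locating the visible kinks, and the loss from the kinks that cannot be located.

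Several questions remain. The design density was taken as known, and the region of integration was kept away from the boundary. For supply data, Lemma 3.3 uses the existence of a profit function, so the rate under monotonicity of supply alone is open. Risk functions with a nonquadratic loss are also left for further work.

## Appendix: Mathematical background

Extend $f$ to a convex function on $R^d$ with Lipschitz constant at most one. Put $G(x)=f(x)+|x|^2$ and

$$S_x=\{v:\ G(x+v)+G(x-v)-2G(x)\le2\delta\}.$$

These symmetric convex bodies are a version of the Macbeath regions used in cap coverings (Bárány and Larman, 1988). Anisotropic cells have been used to estimate the convex function itself by Kur and Putterman (2022). Parts (a) and (b) below are standard. The proof of (c) uses the logarithmic Laplace transform in the manner of Klartag (2006).

**Lemma A.1 (sections of a convex function).** *Let $\delta=a^2\le1$.*

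(a) *$S_x$ contains the centered ball of radius $\delta/2$ and lies in the centered ball of radius $a$. There is an affine function $\ell$ with $0\le f-\ell\le2\delta$ on $x+S_x$.*

(b) *If $z\in x+S_x/8$, then $S_x/4\subset S_z\subset4S_x$.*

(c) $\displaystyle\int_X|S_x|^{-2}dx\lesssim\delta^{-d}$.

**Proof.** (a) The second difference of $G$ lies between $2|v|^2$ and $2|v|^2+2|v|$, which gives the inclusions. Let $\ell$ support $f$ at $x$. For $v\in S_x$, the two values $(f-\ell)(x\pm v)$ are nonnegative and sum to at most $2\delta$.

(b) By the same argument, $G$ minus a supporting affine function at $x$ takes values in $[0,2\delta]$ on $x+S_x$. Let $z\in x+S_x/2$ and $v\in S_x/2$. The second difference of $G$ at $z$ with step $v$ is then at most $4\delta$. It is convex in $v$ and vanishes at zero, so $v/2\in S_z$. Hence $S_x/4\subset S_z$.

If $z\in x+S_x/8$, this inclusion gives $x\in z+S_z/2$, and we may exchange $x$ and $z$.

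(c) Define

$$\Lambda(p)=\delta\log\int_{R^d}\exp\{(p'z-G(z))/\delta\}\,dz .$$

The log-concave probability density proportional to the integrand has mean $x=\nabla\Lambda(p)$ and covariance $\Sigma=\delta\nabla^2\Lambda(p)$. Integration by parts shows that $p-2x$ is the mean of $\nabla f$ under this density, so $|p-2x|\le1$. Thus $\Lambda$ is smooth and superlinear, with positive definite Hessian, and $\nabla\Lambda$ is a diffeomorphism of $R^d$. The preimage of $X$ lies in the ball $|p|\le1+2\sqrt d$.

We use the following fact (Lovász and Vempala, 2007, Theorem 5.14(a)). A log-concave density $g$ with mean zero and identity covariance satisfies $g(v)\ge2^{-9d|v|}g(0)$ for $|v|\le1/9$.

It follows that $v\in S_x$ whenever $|\Sigma^{-1/2}v|\le1/(9d)$. Hence $|S_x|^2\gtrsim\det\Sigma=\delta^d\det\nabla^2\Lambda(p)$. The change of variables $x=\nabla\Lambda(p)$ gives (c). □

**Lemma A.2 (interaction of two ridges).** *Let $e,\tilde e$ be unit vectors at an angle of at most $\pi/2$. Let $g$ be bounded and measurable, and let $w$ be smooth and supported in the unit ball. With $\psi=\Psi^{(d)}$ as in Section 5, for $i\in\{0,1\}$ and every $b$,*

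$$\Big|\int\psi^{(i)}\Big(\frac{e'z-b}u\Big)g(\tilde e'z)\,w(z)\,dz\Big|\lesssim u\,\|g\|_\infty\|w\|_{C^d}\,\min\Big(1,\frac u{|e-\tilde e|}\Big)^d .$$

**Proof.** The integrand is supported in a slab of volume $\lesssim u$. This settles the case $|e-\tilde e|\le u$.

Otherwise choose a unit vector $v\perp\tilde e$ with $e'v\asymp|e-\tilde e|$. We have

$$\psi^{(i)}\Big(\frac{e'z-b}u\Big)=\Big(\frac u{e'v}\Big)^d\,\partial_v^d\Big[\Psi^{(i)}\Big(\frac{e'z-b}u\Big)\Big].$$

The factor $g(\tilde e'z)$ is constant in the direction $v$. Integrate by parts $d$ times along this direction, and use the volume of the slab again. □
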